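# Extremum Seeking on Convex Costs Has Arbitrary Average Dynamics, Whatever the Sinusoidal Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical stability confines an extremum seeking controller (ESC) to a small set around the minimizer, but does not describe the motion inside that set. McNamee, Nili Ahmadabadi, and Krstić found a convex quartic cost and a 1:3 resonant dither whose average system has a limit cycle at every dither amplitude. We ask what else can occur. For every sinusoidal dither with $n\ge2$ distinct rates, we show that every smooth vector field in $n-1$ dimensions is reproduced, to any accuracy, on an attracting hypersurface of the average system of a strictly convex homogeneous polynomial. The same cost works at all amplitudes. In particular, no choice of rates or amplitudes excludes a Lorenz attractor with four parameters. The dimension $n-1$ cannot be raised in general. With two parameters, limit cycles are possible exactly when the ratio of the rates is an odd integer $q$ and the slower channel has more than $q$ times the amplitude of the faster one. Their number is then unbounded, and the same resonance permits a Lorenz attractor with three parameters.

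## 1. Introduction

The gradient-based ESC (GESC) minimizes an unknown cost $J$ by adding a sinusoidal dither of amplitude $a$ to its parameter estimate and demodulating the measured cost. It is locally [2] and semiglobally [3] practically stable under suitable assumptions. McNamee, Nili Ahmadabadi, and Krstić [1] show that global asymptotic stability of the model-based system, here the gradient flow of $J$, suffices for semiglobal practical stability.

These results leave the dynamics inside the residual set undetermined. For a scalar strictly convex cost, the average gradient estimate is increasing and has a single zero [4]. With two parameters, [1] considers
$$J(\theta)=\theta_1^4+(\theta_1+\theta_2)^4$$
with dither rates in the ratio 1:3 and amplitudes in the ratio 12:1. The minimizer is an unstable focus of the average system, and simulations show a limit cycle around it. Since $J$ is homogeneous, decreasing $a$ only shrinks the phase portrait. For the other rate ratios, the minimizer of this cost is locally stable.

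The example raises the question that we study. *Which phase portraits can a convex homogeneous cost produce, and which of them require a resonance?*

*Relation to prior work:* It is known that averaged gradient estimates need not be gradient fields. Williams [5] explains this for the classical multivariable demodulator and designs a different demodulator whose average is a gradient. Ohzeki [6] observes it for simultaneous perturbation. Kaya and Hashemi [7] show that a linearly demodulated estimate is always a gradient exactly when the perturbation law is spherically symmetric. They also give a trigonometric objective whose local optimum is destabilized. Trollberg and Jacobsen [8] find multiple stationary solutions in ESC loops with dynamic plants. Our costs are static and strictly convex, and for these we know of no earlier example more complicated than the cycle in [1].

Two ideas come from elsewhere. Smale [9] showed that competitive systems are rich by embedding arbitrary dynamics in an attracting hypersurface. Prescribing jets at a degenerate equilibrium and then rescaling is the realization method used by Poláčik [10] for parabolic equations. The work here is to prove that the jets can be prescribed, although all $n$ components of the average system come from one scalar function that must be both convex and homogeneous.

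*Main Contribution:* Theorem 1 shows that every sinusoidal dither admits arbitrary dynamics in dimension $n-1$. Theorems 2 and 3 concern the remaining dimension. Together they determine exactly which two-channel dithers admit limit cycles.

*Notation:* We write $\langle f\rangle=\lim_{T\to\infty}T^{-1}\int_0^Tf(\tau)\,d\tau$ for the mean of an almost periodic function. The space of real homogeneous polynomials of degree $d$ on $\mathbb R^n$ is $\mathcal H_d$. The Taylor polynomial of order $L$ at a specified point, or $L$-jet, is denoted by $j^L$.

## 2. Extremum Seekers on Convex Forms

### 2.1 Gradient-Based ESC

Let $n\ge2$. A *sinusoidal dither* and its demodulation signal are
$$s_i(\tau)=r_i\sin(\omega_i\tau),\qquad m_i(\tau)=\frac{2}{r_i}\sin(\omega_i\tau),\qquad i=1,\dots,n.$$
The relative amplitudes $r_i$ are nonzero. The relative rates $\omega_i$, written $\omega_i'$ in [1], are positive and distinct. Nothing else is assumed about them. The model-free GESC is
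$$\frac{d}{dt}\hat\theta=-\frac ka\,m(\omega t)\,J\big(\hat\theta+as(\omega t)\big),$$
with $k,a,\omega>0$, and its average system is
$$\frac{d}{dt}\theta=-k\,G_J(\theta,a),\qquad G_J(\theta,a)=\frac1a\big\langle m\,J(\theta+as)\big\rangle. \tag{1}$$

We have $\langle ms^\top\rangle=I$, and both $m$ and $s$ are odd in $\tau$. We use repeatedly that an odd almost periodic function has mean zero, and that a nonnegative one has positive mean unless it vanishes identically.

### 2.2 The Dynamics Realized by a Dither

A *definite convex form* is a polynomial $J\in\mathcal H_{2p}$ with $\nabla^2J(\theta)\succ0$ for all $\theta\ne0$. These forms make up an open subset of $\mathcal H_{2p}$ that is preserved by invertible linear substitutions. Their gradient flows are globally asymptotically stable, so the practical stability theorem of [1] applies to all of them.

Homogeneity gives
$$G_J(a\theta,a)=a^{2p-1}G_J(\theta,1). \tag{2}$$
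Thus, as in the example of [1], the phase portrait of (1) is the same for all $a,k>0$ up to scale. We abbreviate $G_J=G_J(\cdot,1)$.

**Definition 1.** Let $F$ be a smooth vector field on a closed ball $\mathcal B\subset\mathbb R^d$, where $d\in\{n-1,n\}$. A dither *realizes* $F$ if, for every integer $\ell\ge1$ and every $\varepsilon>0$, there exist a definite convex form $J$, a $\mathcal C^{\ell+1}$ embedding $\Phi:\mathcal B\to\mathbb R^n$, a constant $c>0$, and a vector field $\tilde F$ such that
$$-G_J\circ\Phi=c\,D\Phi\,\tilde F,\qquad \|\tilde F-F\|_{\mathcal C^\ell(\mathcal B)}<\varepsilon .$$
When $d=n-1$, the locally invariant hypersurface $\Phi(\mathcal B)$ must also be normally hyperbolic and attracting.

By (2), the set $a\Phi(\mathcal B)$ then carries the flow of $\tilde F$, with a constant rescaling of time, for **every** $a>0$.

**Theorem 1.** *Every sinusoidal dither realizes every smooth vector field on a closed ball of $\mathbb R^{n-1}$.*

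What happens in the full dimension $n$ depends on the dither.

**Definition 2.** A dither has a *dominant odd resonance* if, for some $i,j$ and some odd integer $q\ge3$,
$$\omega_j=q\,\omega_i\qquad\text{and}\qquad |r_i|>q\,|r_j| .$$

**Theorem 2.** *A dither with a dominant odd resonance realizes, on any closed ball of $\mathbb R^{n-1}\times\mathbb R$, every system*
$$\dot\xi=F(\xi)+v\,e,\qquad \dot v=g(\xi)+h(\xi)\,v, \tag{3}$$
*where $F,g,h$ are smooth and $e\in\mathbb R^{n-1}\setminus\{0\}$.*

**Theorem 3.** *The average system (1) has negative divergence everywhere, for every strictly convex $J\in\mathcal C^2$ and every $a>0$, in each of the following cases:*

1. *the amplitudes $|r_i|$ are all equal;*
2. *the speeds $|r_i|\omega_i$ are all equal;*
3. *no rate is an integer combination of the other rates with odd coefficient sum;*
4. *$n=2$ and there is no dominant odd resonance.*

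In these cases (1) has no hyperbolic source, so the field $F(\xi)=\xi$ on the unit ball of $\mathbb R^n$ is not realized. The dimension in Theorem 1 is therefore optimal.

**Corollary 1.** *Fix a sinusoidal dither and an integer $N\ge1$. In the dimensions listed below, each behavior occurs in the average system of some definite convex form, simultaneously for all $a,k>0$.*

| Behavior | Every dither | Dominant odd resonance |
|---|---|---|
| At least $N$ exponentially stable equilibria | $n\ge2$ | $n\ge2$ |
| At least $N$ stable hyperbolic limit cycles | $n\ge3$ | $n\ge2$ |
| A Lorenz attractor | $n\ge4$ | $n\ge3$ |

*For $n=2$, some strictly convex $\mathcal C^2$ cost gives (1) a nonconstant periodic orbit if and only if the dither has a dominant odd resonance.*

**Remark 1.** These statements concern the average system. For fixed $a$, the model-free GESC follows its trajectories arbitrarily closely on any finite horizon as $\omega\to\infty$ [1, Lemma 1]. The attractors we construct are local. The degree and conditioning of $J$ depend on the dither and the target dynamics, and we do not estimate them.

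## 3. Motivating Example

Several attractors can already occur for a quartic of the type used in [1], without resonance. Take $r_1=r_2=1/\sqrt2$, any distinct rates whose ratio is not $3$ or $1/3$, and the strictly convex cost
$$J(\theta)=\lambda_1^4+\frac{\lambda_2^4}{225},\qquad \lambda_i=w^i\cdot\theta,\qquad w^1=(2,1),\quad w^2=(3,2).$$
By (2) we may set $a=\sqrt2$. The cost $(w\cdot\theta)^4$ then has the average gradient estimate
$$4(w\cdot\theta)^3w+4(w\cdot\theta)\,b(w),\qquad b(w)=\tfrac34\big(w_1^3+2w_1w_2^2,\ w_2^3+2w_1^2w_2\big).$$
Here $b(w^1)=-\frac94w^1+\frac92w^2$ and $b(w^2)=-\frac{45}2w^1+\frac{111}4w^2$. Hence
$$\tfrac14G_J(\theta,\sqrt2)=\Big[\lambda_1^3-\tfrac94\lambda_1-\tfrac1{10}\lambda_2\Big]w^1+\Big[\tfrac92\lambda_1+\tfrac1{225}\big(\lambda_2^3+\tfrac{111}4\lambda_2\big)\Big]w^2 .$$

Put $u=\frac94-\lambda_1^2$. The first bracket vanishes when $\lambda_2=-10\lambda_1u$. The second bracket then equals
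$$\frac{\lambda_1}{90}\big(400u^4-900u^3-111u+405\big). \tag{4}$$
The quartic in $u$ is positive at $0$ and $9/4$ and negative at $1$. By Descartes' rule it has exactly two real roots, both simple and in $(0,9/4)$. There are therefore exactly five equilibria.

At each equilibrium, the Jacobian determinant has the sign of the $\lambda_1$-derivative of (4). These signs are $+,-,+,-,+$, and the trace is negative by Theorem 3. Thus the average system has three sinks and two saddles at every amplitude.

The cause is that $b(w)$ is not parallel to $w$. Dithering across a narrow valley pushes the estimate along the valley floor. The proof below uses higher-order analogues of $b(w)$ to make this push arbitrary.

## 4. Proof of Main Results

We first prove Theorem 3, since one of its inequalities is needed later. We then construct a definite convex form whose average system has a highly degenerate equilibrium with freely adjustable jets. Unfolding this equilibrium gives Theorems 1 and 2. The results quoted from the literature are stated in Appendix A.

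### 4.1 The Average System Contracts Volume in the Four Listed Cases

Let $J\in\mathcal C^2$ be strictly convex, and let $D_i$ be the $i$th diagonal entry of $\partial G_J(\theta,a)/\partial\theta$. Then
$$r_i^2D_i=\frac2a\big\langle s_i\,\partial_iJ(\theta+as)\big\rangle .$$
We must show that $\sum_iD_i>0$.

*Case 1.* Replacing $\tau$ by $-\tau$ and using strict monotonicity of $\nabla J$ gives, for every dither,
$$\sum_ir_i^2D_i=\frac1a\Big\langle s\cdot\big(\nabla J(\theta+as)-\nabla J(\theta-as)\big)\Big\rangle>0. \tag{5}$$

*Case 2.* Integration by parts gives, for every dither,
$$\sum_ir_i^2\omega_i^2D_i=-\frac2a\big\langle s''\cdot\nabla J(\theta+as)\big\rangle=2\big\langle s'^\top\nabla^2J(\theta+as)\,s'\big\rangle>0. \tag{6}$$
The inequality is strict because otherwise $\nabla^2J(\theta+as)\,s'\equiv0$. The injective map $\nabla J$ would then be constant along the dither curve.

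*Case 3.* Suppose that $\omega_i$ is not an integer combination of the other rates with odd coefficient sum. Then
$$\Big\langle s_i\prod_{j\ne i}s_j^{\alpha_j}\Big\rangle=0$$
for every multi-index $\alpha$. For even $|\alpha|$, the integrand is odd in $\tau$. For odd $|\alpha|$, every frequency of the product has odd coefficient sum, so none equals $\pm\omega_i$.

By polynomial approximation, $s_i$ is orthogonal to every continuous function of the other components. With $e_i$ the $i$th coordinate vector, it follows that
$$r_i^2D_i=\frac2a\Big\langle s_i\big[\partial_iJ(\theta+as)-\partial_iJ(\theta+as-as_ie_i)\big]\Big\rangle>0. \tag{7}$$

*Case 4.* Order the rates so that $\omega_1<\omega_2$. Then (7) always gives $D_1>0$. It also gives $D_2>0$ unless $\omega_2/\omega_1$ is an odd integer. In that remaining case the hypothesis says $|r_1|\omega_1\le|r_2|\omega_2$, and (6) yields
$$r_2^2\omega_2^2(D_1+D_2)=\sum_ir_i^2\omega_i^2D_i+(r_2^2\omega_2^2-r_1^2\omega_1^2)D_1>0 .$$
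This proves Theorem 3. ∎

### 4.2 The Jets Along a Hyperplane Can Be Prescribed

From now on $a=k=1$. For $w\in\mathbb R^n$ and integers $\nu\ge0$, define
$$b_\nu(w)=\big\langle m\,(w\cdot s)^\nu\big\rangle\in\mathbb R^n .$$
These vectors vanish for even $\nu$. The following independence property is proved in Appendix B.

**Lemma 1.** *For every sinusoidal dither and every $L\ge0$, there exist an integer $K$ and a nonzero homogeneous polynomial $\Delta$ with the following property. Whenever $\Delta(w)\ne0$, the vectors*
$$\big(b_\nu(w),\ \nu b_\nu(w),\ \dots,\ \nu^Lb_\nu(w)\big),\qquad 1\le\nu\le K,$$
*span $\mathbb R^{n(L+1)}$.*

Given a unit vector $w$, use orthonormal coordinates $\theta=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ with $y=w\cdot\theta$. Subscripts $x$ and $y$ denote the corresponding components of a vector. Define the $\mathbb R^n$-valued polynomials
$$\Gamma_J(x)=G_J(x,0),\qquad \Sigma_J(x)=\partial_yG_J(x,0).$$

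**Lemma 2.** *Fix $L\ge1$ and a unit vector $w$ with $\Delta(w)\ne0$. Let $P_0(X,y)$ be a definite convex form of degree $2p>K+L$ that is even in $y$. Let $X_0\ne0$, and put*
$$\beta(X)=\big\langle m\,\partial_yP_0(X,s_y)\big\rangle .$$
*There exist $\mu>0$ and a definite convex form $J_0\in\mathcal H_{2p}$ such that, with jets taken at $x_0=X_0/\mu$:*

1. *the linear map $\mathcal J:J\mapsto(j^L\Gamma_J,\,j^L\Sigma_J)$ takes $\mathcal H_{2p}$ onto all pairs of $\mathbb R^n$-valued $L$-jets;*
2. *$j^L\Gamma_{J_0}=0$ and $j^L\Sigma_{J_0}=j^L[\beta(\mu\,\cdot)]$.*

*Proof.* For a polynomial $P$ and $\mu\in\mathbb R$, set
$$T_\mu P(X)=\big\langle m\,P(X+\mu s_x,\,s_y)\big\rangle .$$
If $J(x,y)=P(\mu x,y)$, then
$$\Gamma_J(x)=T_\mu P(\mu x),\qquad \Sigma_J(x)=T_\mu(\partial_yP)(\mu x). \tag{8}$$
The operator $T_0$ annihilates polynomials that are even in $y$.

We claim that, for $d\ge K+L$, every $L$-jet at $X_0$ equals $j^LT_0P$ for some $P\in\mathcal H_d$ that is odd in $y$. Choose orthonormal coordinates $X=(X',Z)$ with $X_0=(0,Z_0)$ and $Z_0>0$. The variable $X'$ is absent if $n=2$. Near $X_0$, use the coordinates $\eta=X'/Z$ and $\zeta=\log(Z/Z_0)$. For odd $\nu\le K$ and $|\alpha|\le L$,
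$$T_0\big(y^\nu X'^\alpha Z^{d-\nu-|\alpha|}\big)=Z_0^{-\nu}\,Z^d\,\eta^\alpha\,e^{-\nu\zeta}\,b_\nu(w).$$
By Lemma 1, the $L$-jets of the functions $e^{-\nu\zeta}b_\nu(w)$ span all $\mathbb R^n$-valued $L$-jets in $\zeta$. The factors $\eta^\alpha$ supply the other variables, and multiplication by $Z^d$ is invertible on jets. This proves the claim.

Now consider the maps
$$\mathcal J_\mu P=\big(j^LT_\mu P,\ j^LT_\mu\partial_yP\big),\qquad P\in\mathcal H_{2p},$$
with jets at $X_0$. At $\mu=0$, forms odd in $y$ give an arbitrary first component and a zero second component. Forms even in $y$ give a zero first component and an arbitrary second component, because $\partial_y$ maps them onto the forms of degree $2p-1$ that are odd in $y$. Thus $\mathcal J_0$ is onto, and $\mathcal J_0P_0=(0,j^L\beta)$.

The maps $\mathcal J_\mu$ depend continuously on $\mu$. For small $\mu$ they are therefore onto and have uniformly bounded right inverses $\mathcal S_\mu$. The forms
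$$P_\mu=P_0+\mathcal S_\mu(\mathcal J_0-\mathcal J_\mu)P_0$$
satisfy $\mathcal J_\mu P_\mu=(0,j^L\beta)$ and tend to $P_0$ as $\mu\to0$. Fix $\mu>0$ small enough that $P_\mu$ is a definite convex form, and let $J_0(x,y)=P_\mu(\mu x,y)$. Both assertions follow from (8). ∎

### 4.3 The Transversal Direction Can Be Made Attracting or, Under Resonance, Neutral

**Lemma 3.** *For every $L\ge1$, the data $w,P_0,X_0$ of Lemma 2 can be chosen so that $\beta_y(X_0)>0$. If the dither has a dominant odd resonance, they can instead be chosen so that $j^L\beta_y=0$ at $X_0$.*

*Proof.* For the first assertion, take any admissible $w$ and $p$, and let $P_0=(\|X\|^2+y^2)^p$. Since $\langle m_ys_y\rangle=1$,
$$\beta_y(X)=2p\big\langle m_ys_y(\|X\|^2+s_y^2)^{p-1}\big\rangle>0$$
for large $\|X\|$. The second assertion takes three steps.

*Step 1: A power of $s_y$ is uncorrelated with $m_y$.* For a unit vector $w$ and real $\alpha\ge1$, let
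$$\kappa_w(\alpha)=\big\langle m_y\operatorname{sgn}(s_y)|s_y|^\alpha\big\rangle .$$
This function is continuous in $(w,\alpha)$, and $\kappa_w(1)=1$.

Label the channels so that $\omega_2=q\omega_1$ and $|r_1|>q|r_2|$. With $z=\sin(\omega_1\tau)$, we have $\sin(\omega_2\tau)=(-1)^{(q-1)/2}C_q(z)$, where $C_q$ is the Chebyshev polynomial. Choose $c$ with $r_2^2/r_1^2<c<q^{-2}$. There are a unit vector $w^\circ$, supported on these two channels, and a constant $A>0$ such that
$$w^\circ\cdot s=A\big(z-cC_q(z)\big),\qquad w^\circ\cdot m=2A\Big(\frac z{r_1^2}-\frac{cC_q(z)}{r_2^2}\Big).$$
Since $|C_q'|\le q^2$ on $[-1,1]$, the first expression is odd and strictly increasing in $z$. Its modulus is maximal only at $z=\pm1$, where the two expressions have opposite signs. Hence $\kappa_{w^\circ}(\alpha)<0$ for all large $\alpha$.

Choose odd integers $\nu_0<\dots<\nu_L$ in this range. Fix a unit vector $w$ with $\Delta(w)\ne0$, close enough to $w^\circ$ that $\kappa_w(\nu_j)<0$ for all $j$. By continuity, $\kappa_w(\alpha_0)=0$ for some $\alpha_0\in(1,\nu_0)$.

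*Step 2: Increasing functions produce every jet.* Let $\mathcal P$ be the convex cone of odd polynomials $\psi$ with $\psi'>0$ on $\mathbb R$. With $E=t\,d/dt$, define
$$\Lambda\psi=\Big(\big\langle m_y\,(E^j\psi)(s_y)\big\rangle\Big)_{j=0}^L .$$
We claim that $\Lambda(\mathcal P)=\mathbb R^{L+1}$. Otherwise this convex cone lies in a closed half-space through the origin. There is then a nonzero polynomial $\chi$ of degree at most $L$ with
$$\big\langle m_y\,(\chi(E)\psi)(s_y)\big\rangle\ge0\qquad\text{for all }\psi\in\mathcal P. \tag{9}$$

Let $T=\sup|s_y|$. Inequality (9) extends to every smooth odd $\psi$ with $\psi'>0$ on $[-T,T]$. To see this, approximate $\sqrt{\psi'}$ in $\mathcal C^L[-T,T]$ by an even polynomial, square it, add a small positive constant, and integrate from $0$.

Fix $\nu\in\{\nu_0,\dots,\nu_L\}$ and $\gamma>0$ with $\gamma\nu T^{\nu-\alpha_0}\le1$. For $\sigma>0$, both functions
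$$\psi(t)=t\,(t^2+\sigma^2)^{(\alpha_0-1)/2}\pm\gamma t^\nu$$
have positive derivative on $[-T,T]$. Applying $E^j$ to the first term gives a function of $(t,\sigma)$ that is smooth away from the origin and positively homogeneous of degree $\alpha_0$. It therefore converges uniformly on $[-T,T]$ to $\alpha_0^j\operatorname{sgn}(t)|t|^{\alpha_0}$ as $\sigma\to0$. In the limit, (9) gives
$$0\le\chi(\alpha_0)\kappa_w(\alpha_0)\pm\gamma\chi(\nu)\kappa_w(\nu)=\pm\gamma\chi(\nu)\kappa_w(\nu).$$
So $\chi$ vanishes at $L+1$ distinct points, a contradiction.

*Step 3: The form is assembled.* Choose finitely many elements of $\mathcal P$ that $\Lambda$ maps to the coordinate vectors and their negatives. Take $2p>K+L$ so large that all their degrees are at most $2p-5$. Some nonnegative combination $\psi$ of them satisfies
$$\Lambda\Psi=0,\qquad \Psi(t)=\psi(t)+\frac d{dt}(1+t^2)^p .$$
Let $\phi(t)=\int_0^t\psi$. This is an even convex polynomial of degree at most $2p-4$. For $C>0$, set
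$$P_0=(\|X\|^2+y^2)^p+\|X\|^{2p}\phi\big(y/\|X\|\big)+C\|X\|^{2p}.$$
The middle term is a homogeneous polynomial, even in $y$ and divisible by $\|X\|^4$. Its Hessian therefore vanishes at $X=0$.

On the unit sphere, $\nabla^2P_0$ is consequently positive definite in a neighborhood of the two points with $X=0$, and this neighborhood is independent of $C$. On the compact remainder, $\partial_y^2P_0$ is bounded below by a positive constant. There the last term contributes $C$ times a uniformly positive definite matrix to the $X$-block and nothing to the other blocks. Taking the Schur complement shows that $P_0$ is a definite convex form for large $C$.

Finally, writing $\|X\|=e^{-\zeta}$, we have
$$\beta_y(X)=\|X\|^{2p-1}\big\langle m_y\Psi(e^\zeta s_y)\big\rangle .$$
The derivatives of this mean at $\zeta=0$, of orders $0$ through $L$, are the components of $\Lambda\Psi=0$. Hence $j^L\beta_y=0$ at every unit vector $X_0$. ∎

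### 4.4 The Degenerate Equilibrium Unfolds into the Prescribed Dynamics

We now prove Theorems 1 and 2. Polynomials are dense in $\mathcal C^\ell$ on a closed ball, so we may assume that $F,g,h$ are polynomials of degree less than some integer $N\ge1$. For Theorem 1, set $g=h=0$.

Let $L=2N+1$. Apply Lemma 2 with the data of Lemma 3, and let $\mathcal S$ be a linear right inverse of $\mathcal J$. For $\delta>0$, write $\xi=(x-x_0)/\delta$ and define
$$J_\delta=J_0-\mathcal S\Big(\big(\delta^{N+1}F(\xi),\ \delta^{2N+1}g(\xi)\big),\ \big(0,\ \delta^Nh(\xi)\big)\Big).$$
The arguments of $\mathcal S$ are polynomials in $x-x_0$ of degree less than $N$. Their coefficients are polynomials in $\delta$ that vanish at $\delta=0$. Thus $J_\delta\to J_0$, and $J_\delta$ is a definite convex form for small $\delta$.

Expand
$$G_{J_\delta}(x,y)=\Gamma_{J_\delta}(x)+y\,\Sigma_{J_\delta}(x)+O(y^2)$$
and substitute $x=x_0+\delta\xi$ and $y=\delta^{N+1}v$. The Taylor remainders beyond order $L$ and the terms containing $y^2$ are all $O(\delta^{2N+2})$. With $\Sigma=\Sigma_{J_0}$, the average system becomes
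$$\begin{aligned}
\dot\xi&=\delta^N\big[F(\xi)-v\,\Sigma_x(x_0)+O(\delta)\big],\\
\dot v&=-v\,\Sigma_y(x_0+\delta\xi)+\delta^N\big[g(\xi)+h(\xi)v+O(\delta)\big].
\end{aligned} \tag{10}$$
Each $O(\delta)$ is $\delta$ times a polynomial in $(\xi,v,\delta)$. It therefore tends to zero with all derivatives on compact sets.

*Proof of Theorem 1.* Use the first choice in Lemma 3, so that $\lambda=\Sigma_y(x_0)>0$. The second equation in (10) is $\dot v=-\lambda v+O(\delta)$. By Fenichel's theorem (A1), for small $\delta$ there is a normally hyperbolic, attracting, locally invariant graph $v=V(\xi,\delta)$ over $\mathcal B$, with $V(\cdot,\delta)\to0$ in $\mathcal C^{\ell+1}$.

On this graph the first equation is $\dot\xi=\delta^N\tilde F_\delta(\xi)$, where $\tilde F_\delta\to F$ in $\mathcal C^\ell(\mathcal B)$. For small $\delta$, Definition 1 holds with $J=J_\delta$, $c=\delta^N$, and
$$\Phi(\xi)=\big(x_0+\delta\xi,\ \delta^{N+1}V(\xi,\delta)\big).\qquad ∎$$

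*Proof of Theorem 2.* Use the second choice in Lemma 3, so that $\Sigma_y(x_0+\delta\xi)=O(\delta^{2N+2})$. If $\Sigma_x(x_0)$ were zero, the entire Jacobian of $G_{J_0}$ at $(x_0,0)$ would vanish, contrary to (5). Hence $\Sigma_x(x_0)\ne0$.

The form $J_0$ depends on the target system only through $N$. We may therefore change $\xi$ linearly in (3), which preserves degrees, to arrange that $e=-\Sigma_x(x_0)$. After division by $\delta^N$, the vector field (10) converges to (3) in $\mathcal C^\ell$ on every ball. Definition 1 holds with the affine embedding $\Phi(\xi,v)=(x_0+\delta\xi,\delta^{N+1}v)$. ∎

### 4.5 The Listed Attractors Occur

*Proof of Corollary 1.* Scalar polynomial fields can have any number of hyperbolic sinks. Polynomial Liénard systems
$$\dot\xi=v,\qquad \dot v=-\xi+h(\xi)v$$
can have arbitrarily many stable hyperbolic cycles [11], and they have the form (3).

The classical Lorenz system in the variables $(X,Y,Z)$ has a robust strange attractor [12]. In the coordinates $\xi_1=X$, $\xi_2=Z-X^2/20$, and $v=10(Y-X)$, it also has the form (3):
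$$\dot\xi_1=v,\qquad \dot\xi_2=\tfrac{13}{15}\xi_1^2-\tfrac83\xi_2,\qquad \dot v=270\xi_1-10\xi_1\xi_2-\tfrac12\xi_1^3-11v .$$

Append strongly contracting linear equations as needed, and apply Theorem 1 or 2 on a ball containing the attractors in its interior. The attractors persist under sufficiently small smooth perturbations. In Theorem 1, normal attraction makes them attractors in $\mathbb R^n$. Equation (2) transfers them to every amplitude.

If $n=2$ and there is no dominant odd resonance, Theorem 3 and Bendixson's criterion exclude periodic orbits. ∎

## 5. Conclusions

The set to which practical stability confines the classical GESC can contain arbitrary dynamics of dimension $n-1$, even for a convex polynomial cost. Reducing the dither amplitude shrinks these dynamics without simplifying them. No choice of sinusoidal rates and amplitudes excludes them for all convex costs. Changing the demodulator as in [5] does, because the average system then becomes the gradient flow of a smoothed convex cost.

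The limit cycle in [1] belongs to an exactly described family of resonances. At the rate ratio 1:3, convex costs with limit cycles exist precisely when the amplitude ratio exceeds 3. We have not determined whether chaos can occur with three parameters in the absence of a dominant odd resonance.

## Appendix A. Results Used in the Proofs

We write $\operatorname{CT}$ for the constant term of a Laurent polynomial.

**(A1) Fenichel's theorem [13, 14].** Consider $\dot\xi=\delta f_1(\xi,v,\delta)$ and $\dot v=-\lambda v+\delta f_2(\xi,v,\delta)$, with $\lambda>0$ and smooth $f_1,f_2$. Fix a closed ball $\mathcal B$ and a finite order of smoothness. For small $\delta>0$ there is a locally invariant, normally hyperbolic, attracting graph $v=V(\xi,\delta)$ over $\mathcal B$. The function $V$ has the prescribed smoothness jointly in $(\xi,\delta)$, and $V(\cdot,0)=0$.

**(A2) The Duistermaat–van der Kallen theorem [15].** Let $f$ be a complex Laurent polynomial in finitely many variables. If the convex hull of its exponents contains the origin, then
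$$\limsup_{\nu\to\infty}|\operatorname{CT}(f^\nu)|^{1/\nu}>0 .$$

**(A3) Differential finiteness [16].** Let $f$ be a Laurent polynomial over a field $\mathbb K$ of characteristic zero. Then $\sum_\nu\operatorname{CT}(f^\nu)t^\nu$ satisfies a nonzero homogeneous linear differential equation with coefficients in $\mathbb K[t]$. This is a case of Lipshitz's theorem on diagonals of rational power series.

**(A4) Upper limits and Hartogs' lemma [17, Section 2.6].** Let $u_\nu\ge0$ be locally uniformly bounded plurisubharmonic functions on $\mathbb C^n$. Let $u^*$ be the upper semicontinuous regularization of $u=\limsup u_\nu$. Then $u^*$ is plurisubharmonic and equals $u$ almost everywhere. Moreover, $w_\nu\to w$ implies $\limsup u_\nu(w_\nu)\le u^*(w)$.

## Appendix B. Proof of Lemma 1

If the lemma failed, the growth rate of the moments of $w\cdot s$ would be conserved by a polynomial vector field. We show that this forces the growth rate to vanish at a nonzero complex $w$, contrary to (A2).

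*The moments.* For $w\in\mathbb C^n$, with the dot product extended bilinearly, put
$$M_\nu(w)=\big\langle(w\cdot s)^\nu\big\rangle,\qquad u(w)=\limsup_{\nu\to\infty}|M_\nu(w)|^{1/\nu}.$$
The additive group generated by the rates is isomorphic to some $\mathbb Z^d$. Let $k_j\in\mathbb Z^d$ represent $\omega_j$. Then
$$M_\nu(w)=\operatorname{CT}(f_w^\nu),\qquad f_w(z)=\sum_j\frac{w_jr_j}{2\mathrm i}\big(z^{k_j}-z^{-k_j}\big).$$
The $2n$ vectors $\pm k_j$ are distinct. For $w\ne0$, the exponent set of $f_w$ is therefore nonempty and symmetric about the origin. By (A2),
$$u^*(w)\ge u(w)>0\qquad\text{for all }w\in\mathbb C^n\setminus\{0\}. \tag{11}$$
Since $|M_\nu(w)|^{1/\nu}\le\|w\|\sup\|s\|$, (A4) applies. Also, $u^*(\lambda w)=|\lambda|u^*(w)$ for $\lambda\in\mathbb C$.

*The assumed dependence.* Form the matrix with rows $(b_\nu,\nu b_\nu,\dots,\nu^Lb_\nu)$ for $\nu\ge1$. Each row is homogeneous in $w$. If some minor of order $n(L+1)$ is a nonzero polynomial, it serves as $\Delta$ and the lemma follows.

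Suppose instead that the columns are dependent over $\mathbb R(w)$. We have
$$b_\nu=\frac2{\nu+1}\operatorname{diag}(r_i^{-2})\,\nabla M_{\nu+1}.$$
Clearing denominators gives polynomial vector fields $Y_0,\dots,Y_l$, with $Y:=Y_l\not\equiv0$, such that
$$Y^{(\nu)}\cdot\nabla M_\nu=0\quad(\nu\ge2),\qquad Y^{(\nu)}=\sum_{j=0}^l(\nu-1)^{j-l}Y_j .$$
These identities hold on $\mathbb C^n$, and $Y^{(\nu)}\to Y$ locally uniformly.

*Step 1: The function $u^*$ is constant along the complex orbits of $Y$.* Let $\varphi_t$ and $\varphi_t^{(\nu)}$ be the local flows of $Y$ and $Y^{(\nu)}$ for small complex $t$. The points $w_\nu=\varphi^{(\nu)}_{-t}(\varphi_t(w))$ converge to $w$ and satisfy $M_\nu(w_\nu)=M_\nu(\varphi_t(w))$. By (A4), $u(\varphi_t(w))\le u^*(w)$. Regularizing gives $u^*\circ\varphi_t\le u^*$, and reversing $t$ gives equality.

*Step 2: The function $u$ is the modulus of an algebraic branch.* Apply (A3) over $\mathbb C(w)$ and clear denominators. The series $\sum_\nu M_\nu(w)t^\nu$ satisfies a linear differential equation in $t$ with coefficients in $\mathbb C[t,w]$ and leading coefficient $Q\not\equiv0$.

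Choose an algebraic hypersurface $\mathcal Z$, containing the origin and the zeros of $Y$, outside which $Q(\cdot,w)\not\equiv0$ and its distinct nonzero roots are locally holomorphic and constant in number. Call the reciprocals $\rho_j(w)$ of these roots the *branches*.

For $w\notin\mathcal Z$, the radius of convergence $1/u(w)$ is positive, and it is finite by (11). The series has a singularity on its circle of convergence, and this must be a root of $Q(\cdot,w)$. Hence $u(w)=|\rho_j(w)|$ for some $j$.

*Step 3: Only invariant branches matter.* Call a branch *invariant* if $Y\cdot\nabla\rho_j\equiv0$. Near a point outside $\mathcal Z$, take holomorphic flow-box coordinates $(t,\zeta)$ in which $Y=\partial_t$. By Step 1, $u^*$ depends only on $\zeta$.

If $\rho_j$ is not invariant, then $t\mapsto\rho_j(t,\zeta)$ is nonconstant for almost every $\zeta$. For such $\zeta$, the set $\{t:|\rho_j(t,\zeta)|=u^*(\zeta)\}$ has measure zero. Fubini's theorem, Step 2, and (A4) show that almost everywhere $u^*$ is the modulus of an invariant branch. In particular, invariant branches exist.

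Invariance is preserved by analytic continuation in $\mathbb C^n\setminus\mathcal Z$. The elementary symmetric functions of the invariant branches are thus single-valued and algebraic, and hence rational. They are regular outside $\mathcal Z$ and constant along the orbits of $Y$.

Let $U(w)$ be the largest modulus of an invariant branch. This function is continuous outside $\mathcal Z$, and $u^*\le U$ almost everywhere. The sub-mean-value inequality on shrinking balls gives
$$u^*\le U\qquad\text{everywhere on }\mathbb C^n\setminus\mathcal Z. \tag{12}$$

*Step 4: The growth rate vanishes in some direction.* Fix $w_0\notin\mathcal Z$, and consider the common level set in $\mathbb C^n\setminus\mathcal Z$ of these symmetric functions through $w_0$. It contains a nonconstant local orbit of $Y$, so it has positive dimension. It therefore contains an affine algebraic curve with at most finitely many points removed. On this curve, $U=U(w_0)$.

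A branch at infinity of the curve has a parametrization $\sigma\mapsto\sigma^{-e}\gamma(\sigma)$ for small $\sigma\ne0$. Here $e\ge1$ is an integer, $\gamma$ is holomorphic near $0$, and $\gamma(0)\ne0$. By homogeneity and (12),
$$u^*(\gamma(\sigma))\le U(w_0)\,|\sigma|^e\qquad\text{for small }\sigma\ne0 .$$
The function $u^*\circ\gamma$ is subharmonic. Averaging over shrinking circles gives $u^*(\gamma(0))=0$, which contradicts (11). ∎
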